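\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vs}{\varsigma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dir}{\mathrm{Dirichlet}(\tfrac12,\dots,\tfrac12)}

\title{On the Splitting and Condensation of Neurons\\
in Overparametrized Bayesian ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
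An overparametrized ReLU network can divide a neuron among several copies
without changing its fit or its norm. Recent work describes this division by a
Dirichlet law, after fixing the assignment of copies and conditioning the
posterior on a thin tube. We remove both forms of conditioning. For two-layer
regression with arbitrary inputs and almost every label vector, we determine
the limit of the full posterior as the noise and prior variances tend to zero
at a fixed ratio. There are three phases, decided by the training inputs on the
activation boundaries of the optimal neurons. In one phase neurons split, and
we obtain the joint law of the assignment and the shares. In the other two the
Dirichlet law fails and the weight condenses on a smallest optimal subnetwork.
Every phase occurs on an open set of datasets. We also derive a cube-root law
for the number of copies, correct the Dirichlet parameter reported for tubes,
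and prove a non-asymptotic Dirichlet law at any depth.
\end{abstract}

\section{INTRODUCTION}

Bayesian neural networks (BNNs) are usually wider than the data require. For a
ReLU network with a Gaussian prior, the surplus turns posterior modes into a
continuum: a neuron with weights $\omega$ can be replaced by copies
$\sqrt{\rho_1}\,\omega,\dots,\sqrt{\rho_k}\,\omega$ for any probability vector
$\rho$. The distribution of these \emph{reallocation coefficients} tells us
whether a typical posterior draw uses its extra neurons.

\citet[Theorem~1]{kobialka} show that $\rho$ is $\Dir$ when the posterior of a
two-layer network is restricted to the minimum-norm manifold of one fixed
assignment of copies to neurons. Their passage to the surrounding space assumes
regularity of the manifold, a factorization of tube volumes, and the existence
of a weak limit. They point out that the analysis is local, and they leave the
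marginalization over assignments open. Three questions remain.
\textit{Which law does the posterior follow when it concentrates on the
minimum-norm set without being conditioned to?}
\textit{How many copies does each neuron receive?}
\textit{Does a Dirichlet law hold in deeper networks?}

The answers depend on the \emph{activation boundaries}. A training input on the
boundary of an optimal neuron creates a kink in the loss. A tube of constant
width is insensitive to the kink, but the posterior is not, and a single such
input can prevent the neuron from splitting.

\paragraph{Our Contributions} We
\begin{itemize}[leftmargin=1.5em]
\item determine the low-temperature limit of the unconditioned two-layer
posterior, allowing non-unique optimal networks and linearly dependent features
(Theorem~\ref{th:main}), under one condition that holds for almost all
regression labels (Proposition~\ref{pr:generic});
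\item find the law of the assignment and its behavior at large width
(Corollaries~\ref{co:dir} and~\ref{co:cube});
\item prove that the tube limit exists, and that its Dirichlet parameter is
$1/2$ in every input dimension (Proposition~\ref{pr:tube});
\item bound the distance to the Dirichlet law at any depth and any temperature
(Theorem~\ref{th:deep}).
\end{itemize}

\section{RELATED LITERATURE}

The closest works are \citet{kobialka} and \citet{ruegamer}. The latter uses
the tube law to compute weight moments and to study epistemic uncertainty. In
both, the law is conditional on the assignment, and statements about large
width assume that group sizes grow in proportion to the width. Weight
posteriors under the infinite-width scaling, a different regime from ours, are
described by \citet{hron}.

\paragraph{Optimal Sets of ReLU Networks} \citet{wang} obtain all minimizers of
the regularized two-layer loss from a convex program by splitting and permuting
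neurons. \citet{mishkin} and \citet{kim} describe the solutions as a polytope
over finitely many directions determined by the dual optimum.
Lemma~\ref{le:geom}(a,b) restates this known geometry. That optimal neurons
often have training inputs on their boundaries is also known \citep{ergen}. Our
subject is the measure that the posterior induces on this set.

\paragraph{Low-Temperature Limits} For a smooth potential minimized on smooth
manifolds, \citet{hwang} expresses the limit through the normal Hessian. Our
potential is not differentiable, and in two phases all mass goes to singular
points of the optimal set. Exponential and Gaussian scales appear together in
the nonregular Bernstein--von Mises theorem of \citet{bochkina}. Concentration
at singularities and logarithmic factors in the evidence are familiar from
singular learning theory \citep{watanabe}. \citet{portilheiro} integrate out
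rescaling symmetries, meet Bessel functions as we do, and find an entropic
preference for small neurons as the regularization vanishes at fixed
temperature. Our third phase is a vector-valued relative of the
single-big-jump principle for heavy-tailed sums \citep{armendariz}.

\section{OVERPARAMETRIZATION AND ACTIVATION BOUNDARIES}\label{se:setup}

\paragraph{Setup and Notation} Let $X\in\R^{n\times p}$ have the training
inputs $x_i$ as rows. Hidden biases are covered by a constant input coordinate.
A $p$-$M$-$1$ network has weights $w=(\omega_m)_{m\in[M]}\in\R^d$, where
$\omega_m=(u_m,a_m)\in\R^p\times\R$ and $d=M(p+1)$. With $\phi$ the ReLU, put
\[
F(w)=\sum_{m=1}^M a_m\phi(Xu_m),\qquad
U(w)=\ell(F(w))+\tfrac12\|w\|^2,\qquad
\PP_\beta(dw)\propto e^{-\beta U(w)}\,dw .
\]
Throughout, $\ell\in C^2(\R^n)$ is bounded below and has a positive definite
Hessian everywhere. This includes the logistic loss and the squared loss
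$\ell(z)=\|z-y\|^2/(2\lambda)$. For the latter, $\PP_\beta$ is the ordinary
posterior with prior variance $1/\beta$ and noise variance $\lambda/\beta$. We
write $\cM=\arg\min U$. At the widths we consider, $\cM$ is the set of
minimum-norm interpolants of a single vector $z^*$ of fitted values.

\subsection{An Instructive Example}\label{se:example}

Let $b_0,\dots,b_{p-1}$ be the standard basis. Fix $0\le r\le p-1$ and
$0<\epsilon<p^{-1/2}$. Take the squared loss with $\lambda=1$ and the data
\[
x_0=b_0+\tfrac\epsilon2(b_1+\dots+b_r),\quad y_0=2,\qquad
x_i=b_i,\quad y_i=-\epsilon\quad(1\le i\le r).
\]
There is one optimal neuron, $(b_0,1)$, and $x_1,\dots,x_r$ lie on its
activation boundary (Appendix~\ref{ap:example}). Hence
\[
\cM=\Big\{w:\ \omega_m=\sqrt{\rho_m}\,(b_0,1),\ \rho_m\ge0,\
\textstyle\sum_m\rho_m=1\Big\}.
\]
This set does not depend on $r$, so neither does the law obtained by
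conditioning on shrinking tubes.

\paragraph{The Bayesian Perspective} A heuristic shows that the posterior does
depend on $r$. For $1\le i\le r$, moving the coordinate $u_{m,i}$ away from
$\cM$ raises $U$ by about $\frac\epsilon2\sqrt{\rho_m}\,|u_{m,i}|$. Integrating
it out gives a factor $\rho_m^{-1/2}$, so the Dirichlet parameter should drop
from $1/2$ to $(1-r)/2$. For $r\ge1$ this density is not integrable.
Theorem~\ref{th:main} shows what happens instead: $\max_m\rho_m\to1$, and the
behavior of the other neurons differs between $r=1$ and $r\ge2$. All three
cases persist under small perturbations of $(X,y)$.

\section{GENERAL RELU NETWORKS}

A neuron $(u,a)$ has \emph{strength} $t=|a|\|u\|$ and, if $t>0$,
\emph{direction} $e=(u/\|u\|,\operatorname{sign}a)$ in
$\cE=\mathbb S^{p-1}\times\{\pm1\}$. Its output is $t\Phi(e)$, where
$\Phi(\theta,\sigma)=\sigma\phi(X\theta)$. Let $\gamma(z)$ be the least total
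strength of a network of any width with output $z$. This is the gauge of the
compact symmetric convex set $\operatorname{conv}\Phi(\cE)$. Let $z^*$ be the
unique minimizer of $\ell+\gamma$, let $U^*$ be the minimum, and put
$\nu=-\nabla\ell(z^*)$. The optimality condition $\nu\in\partial\gamma(z^*)$
reads
\begin{equation}\label{eq:dual}
\psi(e):=1-\langle\nu,\Phi(e)\rangle\ge0\ \text{ on }\cE,\qquad
\langle\nu,z^*\rangle=\gamma(z^*).
\end{equation}

\begin{definition}[Atoms and optimal polytope]
The \emph{atoms} $e_j^*=(\theta_j,\sigma_j)$, $j\in[J]$, are the zeros of
$\psi$. Put $\Phi_j=\Phi(e_j^*)$, $A=(\Phi_1,\dots,\Phi_J)$,
$V=\operatorname{range}A$, $q=\dim V$, and
$\cP=\{T\in[0,\infty)^J:AT=z^*\}$.
\end{definition}

By Lemma~\ref{le:geom}, there are finitely many atoms, and for $M\ge q$ the
points of $\cM$ arise by dividing the entries of some $T\in\cP$ among the
neurons. Note that $q\le n$.

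\begin{definition}[Order of an atom]
For $\xi\in\theta_j^\perp$, let $\Phi_j'(\xi)$ be the one-sided derivative of
$u\mapsto\sigma_j\phi(Xu)$ at $\theta_j$ along $\xi$, and let
$h_j(\xi)=-\langle\nu,\Phi_j'(\xi)\rangle$. This function is piecewise linear
and nonnegative. The \emph{order} $r_j$ is the codimension of $\{h_j=0\}$ in
$\theta_j^\perp$. The atom is \emph{free} if no nonzero $x_i$ is orthogonal to
$\theta_j$.
\end{definition}

For a free atom, $h_j$ is linear and therefore zero, so $r_j=0$. The atom of
Section~\ref{se:example} has order $r$.

\begin{assumption}[Nondegeneracy]\label{as:nd}
The vector $z^*$ is nonzero and is not a nonnegative combination of fewer than
$q$ of the vectors $\Phi_j$.
\end{assumption}

If $z^*=0$, then $\cM=\{0\}$ and there is nothing to reallocate. Apart from
this case, the assumption is generic.

\begin{proposition}\label{pr:generic}
For the squared loss, every $X$, every $\lambda>0$, and Lebesgue-almost every
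$y$, either $z^*=0$ or Assumption~\ref{as:nd} holds.
\end{proposition}

The columns of $A$ in the support of a vertex of $\cP$ are linearly
independent. Under Assumption~\ref{as:nd} there are exactly $q$ of them, so $q$
is the smallest optimal width. We call such a support $B$ a \emph{basis} and
write $T^B$ for its vertex. For $K\subseteq[J]$ define
\[
R(K)=\sum_{j\in K}r_j,\qquad R=\min_{B\text{ basis}}R(B),\qquad
r=\min_{j\in[J]}r_j .
\]
A basis is \emph{preferred} if $R(B)=R$.

\subsection{Two-Layer Networks}

Assign each neuron to the atom nearest to its direction, breaking ties by
index. This makes the assignment $\vs:[M]\to[J]$ a random variable under
$\PP_\beta$. Write $t=(t_m)_{m\in[M]}$ and
$A_\vs t=\sum_m t_m\Phi_{\vs(m)}$. We call the $q$ strongest neurons
\emph{carriers} and the others \emph{spare}. The \emph{tilted prior} is the
possibly infinite measure
\[
\mu(du\,da)=\exp\!\big(-\tfrac12\|u\|^2-\tfrac12a^2
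+a\langle\nu,\phi(Xu)\rangle\big)\,du\,da .
\]
Appendix~\ref{ap:defs} gives formulas for the positive constants $c_j$ and
$p_B$ below, and for the bounded, continuous, positive function $W_\vs$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:nd} hold, fix $M\ge q$, and let $\beta\to\infty$. Under
$\PP_\beta$, $\sum_m\|\omega_m-\sqrt{t_m}\,e^*_{\vs(m)}\|^2\to0$ in
probability, and the following holds.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{Splitting.} If $r=0$, then $(\vs,t)$ converges in distribution to
the normalization of the finite nonzero measure
\begin{equation}\label{eq:limit}
\one\Big\{\sum_m r_{\vs(m)}=R\Big\}\,W_\vs(t)
\prod_{m=1}^M c_{\vs(m)}\,t_m^{-(1+r_{\vs(m)})/2}\;
\delta(A_\vs t-z^*)\,dt .
\end{equation}
In the limit all strengths are positive, and each atom of positive order has at
most one copy.
\item \emph{Critical condensation.} If $r=1$, then in the limit the carriers
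are assigned bijectively to a preferred basis $B$ and have strengths $T^B$. The
basis has probability proportional to $p_B$, and the positions of the carriers
are uniform. The exponents $\log(1/t_m)/\log\beta$ of the spare neurons
converge to independent uniform variables on $[0,1]$, independent of the basis
and the positions.
\item \emph{Condensation.} If $r\ge2$, the carriers behave as in (ii), and
$\mu$ is finite. The rescaled spare neurons $\sqrt\beta\,\omega_m$ become
independent draws from the normalization $\bar\mu$ of $\mu$, independent of the
basis and the positions. The joint law of the basis, the positions, and all
rescaled spare neurons is within $o(1)$ of this product law in total variation.
All of this remains true if $M$ grows with $\beta$, provided
$M\le\beta^{1/2-\epsilon}$ for some fixed $\epsilon>0$.
\end{enumerate}
Let $\Lambda_\beta$ be $\sqrt\beta$, $\log\beta$, and $1$ in the respective
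cases. For fixed $M$ there is $C>0$ with
\begin{equation}\label{eq:evidence}
\int e^{-\beta U}dw\sim
C\,e^{-\beta U^*}\beta^{-(d+R)/2}\Lambda_\beta^{M-q}.
\end{equation}
\end{theorem}

The proof writes the posterior as a product of tilted priors, coupled only
through the network output. Along atom $j$, the strength density of $\mu$
decays like $s^{-(1+r_j)/2}$. The three phases correspond to its integral
diverging polynomially, diverging logarithmically, or converging.

\paragraph{The Law of the Assignment} Let $G_j=\vs^{-1}(j)$, $k_j=|G_j|$, and
$T_j=\sum_{m\in G_j}t_m$. For nonempty $G_j$, the reallocation coefficients are
$\rho^{(j)}=(t_m/T_j)_{m\in G_j}$. We recover the law of \citet{kobialka} as a
conditional distribution within the first phase.

\begin{corollary}\label{co:dir}
Suppose that $r=0$ and that all atoms of order zero are free. Under the limit
law \eqref{eq:limit}, given $\vs$ and $T$, the vectors $\rho^{(j)}$ are
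independent and $\Dir$. If also $J=q$, then $T$ is deterministic, $\vs$ is a
surjection with $k_j=1$ whenever $r_j>0$, and each such surjection has
probability proportional to
\[
\prod_{j:\,r_j=0}\frac{T_j^{k_j/2}}{\Gamma(k_j/2)} .
\]
\end{corollary}

\begin{corollary}[Cube-root law]\label{co:cube}
Suppose that $r=0$ and that all atoms of order zero are free. Put
$\Theta(T)=\sum_{j:r_j=0}T_j^{1/3}$ and
$\cP^*=\{T\in\cP:R(\operatorname{supp}T)=R\}$. Let $M\to\infty$ in the limit
law \eqref{eq:limit}. Then, in probability, $T$ approaches the set of
maximizers of $\Theta$ on $\cP^*$, and
\[
\frac{k_j}{M}-\frac{T_j^{1/3}}{\Theta(T)}\longrightarrow0
\qquad\text{for every free atom }j .
\]
\end{corollary}

In this setting, the proportional growth of groups assumed in earlier work
holds for free atoms of nonvanishing strength, with explicit proportions. It
fails for atoms of positive order. If all atoms are free, then $\cP^*=\cP$ and
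$\Theta$ is strictly concave, so large width selects one point of the optimal
polytope.

\subsection{Comparison with Tube Conditioning}

The tube law can be computed without the regularity, factorization, and
weak-limit assumptions, and without Assumption~\ref{as:nd}.

\begin{proposition}\label{pr:tube}
Suppose $\cP=\{T\}$, where $T$ has $M^*\ge1$ positive entries, and let
$M>M^*$. For fixed $\beta$, the law
$\PP_\beta(\,\cdot\mid\operatorname{dist}(w,\cM)\le\varepsilon)$ converges
weakly as $\varepsilon\downarrow0$. In the limit, each surjection $\vs$ onto
$\operatorname{supp}T$ has probability proportional to
$\prod_{j\in\operatorname{supp}T}T_j^{k_j/2}/\Gamma(k_j/2)$. Given $\vs$, the
$\rho^{(j)}$ are independent and $\Dir$. The same Dirichlet law results from
tubes around the part $\cM_\vs$ of $\cM$ with one fixed assignment.
\end{proposition}

This agrees with Theorem~1 of \citet{kobialka}. It corrects the parameter
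$(p+1)/2$ in their Corollary~1, which \citet{ruegamer} also uses. That value
comes from giving copy $m$ a cross-section proportional to $\|\omega_m\|^p$,
which describes a neighborhood of constant angle. A Euclidean tube has constant
cross-section. By Corollary~\ref{co:dir}, the tube law equals the limit of the
posterior when $J=q$ and all atoms are free. Section~\ref{se:example} shows
that the two can otherwise be mutually singular.

\subsection{Deeper Networks}

Now take a fully connected ReLU network of any depth and output dimension, with
biases counted among the incoming weights. The prior is centered Gaussian with
independent entries and one variance per layer. The likelihood is any function
of the $n$ training outputs that gives a proper posterior.

Fix $k$ neurons in one hidden layer. Let the rows of $\Omega$ hold their
incoming and outgoing weights, and let $z_i\in\R^k$ be their preactivations on
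input $i$. Let $\mathcal A$ be the event that the entries of each $z_i$ have a
common sign and that some $z_i$ is nonzero. We suppose that $\mathcal A$ has
positive probability. On $\mathcal A$, let $z_{i_0}$ be the first nonzero
vector, and put $\rho_m=z_{i_0,m}^2/\|z_{i_0}\|^2$. Let $\vartheta_i$ be the
angle between the lines spanned by $z_i$ and $z_{i_0}$, with $\vartheta_i=0$ if
$z_i=0$.

\begin{theorem}\label{th:deep}
Let $\mathcal F$ be generated by $\Omega^\top\Omega$ and all weights outside
$\Omega$. Under the posterior, almost surely on $\mathcal A$,
\[
d_{\mathrm{TV}}\big(\operatorname{Law}(\rho\mid\mathcal A,\mathcal F),\,
\Dir\big)\le\frac k\pi\sum_{i=1}^n\vartheta_i .
\]
\end{theorem}

For exact copies of a neuron, $\rho$ is the vector of reallocation coefficients
and all angles vanish. The angles stay small under perturbation if no input is
on the boundary of that neuron. No optimality and no limit are needed. The
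proof uses the rotation symmetry of linear layers, which \citet{kobialka}
discuss for their linear example. See \citet{zhao} for data-dependent
symmetries of nonlinear networks.

\section{DISCUSSION}

The posterior density is constant on $\cM$, but the mass near different parts
of $\cM$ can differ by powers of $\beta$. The orders of the atoms account for
these powers. They decide which optimal networks survive and whether their
neurons split.

\paragraph{Practical Considerations} At low temperature, a sample in which one
neuron carries a feature while its potential copies stay near zero need not
indicate poor mixing. For an atom of positive order, this is the correct
equilibrium behavior. The orders are determined by $X$ and the residual vector
$\nu$, so the prediction is available before sampling.

\paragraph{Limitations} Theorem~\ref{th:main} concerns two layers, scalar
outputs, and fixed data. It does not cover $n\to\infty$ under a fixed prior.
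The width may grow with $\beta$ only in part (iii), and
Corollary~\ref{co:cube} takes $\beta\to\infty$ first. For losses other than the
squared loss, Assumption~\ref{as:nd} remains a hypothesis.
Theorem~\ref{th:deep} does not say how often neurons in a deep network share an
activation pattern. We report no experiments.

\begin{thebibliography}{99}
\bibitem[Armend\'ariz and Loulakis(2011)]{armendariz}
I.~Armend\'ariz and M.~Loulakis. Conditional distribution of heavy tailed
random variables on large deviations of their sum.
\emph{Stochastic Processes and their Applications}, 121, 2011.
\bibitem[Bochkina and Green(2014)]{bochkina}
N.~Bochkina and P.~Green. The Bernstein--von Mises theorem and nonregular
models. \emph{Annals of Statistics}, 42, 2014.
\bibitem[Bochnak et~al.(1998)]{bcr}
J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}.
Springer, 1998.
\bibitem[Drusvyatskiy and Lewis(2011)]{dl}
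D.~Drusvyatskiy and A.~Lewis. Generic nondegeneracy in convex optimization.
\emph{Proceedings of the AMS}, 139, 2011.
\bibitem[Ergen and Pilanci(2021)]{ergen}
T.~Ergen and M.~Pilanci. Convex geometry and duality of over-parameterized
neural networks. \emph{JMLR}, 22, 2021. arXiv:2002.11219.
\bibitem[Federer(1969)]{federer}
H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem[Hron et~al.(2022)]{hron}
J.~Hron, R.~Novak, J.~Pennington, and J.~Sohl-Dickstein. Wide Bayesian neural
networks have a simple weight posterior: theory and accelerated sampling.
\emph{ICML}, 2022.
\bibitem[Hwang(1980)]{hwang}
C.-R.~Hwang. Laplace's method revisited: weak convergence of probability
measures. \emph{Annals of Probability}, 8, 1980.
\bibitem[Kim et~al.(2025)]{kim}
S.~Kim, A.~Mishkin, and M.~Pilanci. Exploring the loss landscape of regularized
neural networks via convex duality. \emph{ICLR}, 2025. arXiv:2411.07729.
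\bibitem[Kobialka et~al.(2026)]{kobialka}
J.~Kobialka, E.~Sommer, C.~Kolb, J.~Kwon, D.~Dold, and D.~R\"ugamer. On the
interplay of priors and overparametrization in Bayesian neural network
posteriors. \emph{AISTATS}, 2026. arXiv:2603.22030.
\bibitem[Mishkin and Pilanci(2023)]{mishkin}
A.~Mishkin and M.~Pilanci. Optimal sets and solution paths of ReLU networks.
\emph{ICML}, 2023. arXiv:2306.00119.
\bibitem[Portilheiro et~al.(2026)]{portilheiro}
V.~Portilheiro, S.~Liebana, A.~Saxe, and P.~Orbanz. Renormalized entropy from
symmetries: simplicity bias and neural heat death. arXiv:2611.27889, 2026.
\bibitem[R\"ugamer(2026)]{ruegamer}
D.~R\"ugamer. On the epistemic uncertainty of overparametrized neural networks.
\emph{ICML}, 2026. arXiv:2605.25234.
\bibitem[Wang et~al.(2022)]{wang}
Y.~Wang, J.~Lacotte, and M.~Pilanci. The hidden convex optimization landscape
of two-layer ReLU neural networks: an exact characterization of the optimal
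solutions. \emph{ICLR}, 2022. arXiv:2006.05900.
\bibitem[Watanabe(2009)]{watanabe}
S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}.
Cambridge University Press, 2009.
\bibitem[Zhao et~al.(2023)]{zhao}
B.~Zhao, I.~Ganev, R.~Walters, R.~Yu, and N.~Dehmamy. Symmetries, flat minima,
and the conserved quantities of gradient flow. \emph{ICLR}, 2023.
\end{thebibliography}

\appendix

\section{OMITTED DEFINITIONS}\label{ap:defs}

\paragraph{Local Constants} Subdivide $\theta_j^\perp$ into finitely many
full-dimensional simplicial cones on which $\Phi_j'$ is linear. For a cone with
generators $v_1,\dots,v_{p-1}$, let $N=\{i:h_j(v_i)>0\}$. The zeros of $h_j$ in
this cone form the face spanned by the other generators. Hence $|N|\ge r_j$,
with equality for at least one cone. For each cone with $|N|=r_j$, put
$\zeta=\sum_{i\notin N}\alpha_iv_i$ with $\alpha_i\ge0$, and take the image
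under $\alpha\mapsto\zeta$ of
\[
\frac{|\det(v_1,\dots,v_{p-1})|}{\prod_{i\in N}h_j(v_i)}\,
e^{-\|\zeta\|^2/2}\prod_{i\notin N}d\alpha_i .
\]
Let $\mathsf m_j$ be the sum of these measures and $|\mathsf m_j|$ its mass.
For $p=1$, $\mathsf m_j$ is the unit mass at $0$. Define
\[
c_j=\sqrt{\pi/2}\,|\mathsf m_j|,\qquad
Y_j=\Phi_j'(\zeta)\ \text{ with }\ \zeta\sim\mathsf m_j/|\mathsf m_j| .
\]
For a free atom, $c_j=\frac12(2\pi)^{p/2}$ and $Y_j$ is a centered Gaussian
vector.

\paragraph{Global Weights} With $H=\nabla^2\ell(z^*)$, set
\[
G(x)=\int_V e^{-(x+v)^\top H(x+v)/2}\,dv,\qquad
W_\vs(t)=\E\,G\Big(\sum_m\sqrt{t_m}\,Y^{(m)}\Big),
\]
where the $Y^{(m)}$ are independent and distributed as $Y_{\vs(m)}$. For
$K\subseteq[J]$, write $A_K$ and $W_K$ for $A_\vs$ and $W_\vs$ when $\vs$ lists
each element of $K$ once. For a basis $B$, put
\[
d_B=\det(A_B^\top A_B)^{1/2},\qquad
p_B=\frac{W_B(T^B)}{d_B}\prod_{j\in B}c_j\,(T_j^B)^{-(1+r_j)/2}.
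\]
Let $\cP_\vs=\{t\in[0,\infty)^M:A_\vs t=z^*\}$. If this set is nonempty, then
$A_\vs$ maps onto $V$ by Assumption~\ref{as:nd}. The measure
$\delta(A_\vs t-z^*)\,dt$ is the fiber measure of Lebesgue measure under
$A_\vs:\R^M\to V$, restricted to $\cP_\vs$. Concretely, if $\vs$ maps
$S\subseteq[M]$ bijectively onto a basis $B$, it equals
$d_B^{-1}\prod_{m\notin S}dt_m$. It is zero if $\cP_\vs$ is empty.

\section{PROOFS AND DERIVATIONS}

Positive constants $c$ and $C$ may change from line to line and never depend on
$\beta\ge1$. Write $\Delta=U-U^*$ and
\[
D(z)=\ell(z)-\ell(z^*)+\langle\nu,z-z^*\rangle .
\]
Taylor's theorem near $z^*$ and convexity away from it give
\begin{equation}\label{eq:D}
D(z^*+x)\ge c\min(\|x\|^2,\|x\|).
\end{equation}
Let $\cE_j$ be the set of directions assigned to atom $j$. Neurons of strength
zero get an arbitrary direction.

\begin{lemma}\label{le:geom}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
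\item For any $\nu$ such that $\psi\ge0$, the function $\psi$ has finitely many
zeros.
\item The set $\cP$ is a nonempty polytope, and
\begin{equation}\label{eq:split}
\Delta(w)=D(F(w))+\sum_m\Big[t_m\psi(e_m)+\tfrac12(\|u_m\|-|a_m|)^2\Big].
\end{equation}
If some point of $\cP$ has at most $M$ nonzero entries, then $\cM$ consists of
the weights $\omega_m=\sqrt{t_m}\,e^*_{\vs(m)}$ with $\vs\in[J]^M$ and
$t\in\cP_\vs$.
\item We have $h_j\ge0$, and $\psi(e)\ge c\|e-e_j^*\|^2$ on $\cE_j$.
\item There are $C_0,C$ independent of $M$ such that $\Delta\le1$ implies
\[
\sum_mt_m\le C_0,\qquad
\sum_m\|\omega_m-\sqrt{t_m}\,e^*_{\vs(m)}\|^2\le C\Delta,\qquad
\|A_\vs t-z^*\|^2\le C\Delta .
\]
\end{enumerate}
In (b)--(d) we take $z^*\ne0$.
\end{lemma}

\begin{proof}
(a) Cover $\R^p$ by finitely many closed convex cones on which $\phi(Xu)$ is
linear. If $(\theta,\sigma)$ and $(\theta',\sigma)$ were distinct zeros with
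$\theta,\theta'$ in one cone, then
$\sigma\langle\nu,\phi(X(\theta+\theta'))\rangle=2>\|\theta+\theta'\|$. This
contradicts $\psi\ge0$.

(b) By \eqref{eq:dual}, a representation of $z^*$ with total strength
$\gamma(z^*)$ uses only atoms, and $\sum_jT_j=\gamma(z^*)$ on $\cP$. Identity
\eqref{eq:split} follows from
$\frac12\|\omega_m\|^2=t_m+\frac12(\|u_m\|-|a_m|)^2$. All its terms are
nonnegative, and they vanish together exactly at the stated weights.

(c) Near $e_j^*$ use the chart
$e=\big((\theta_j+\xi)/\sqrt{1+\|\xi\|^2},\sigma_j\big)$ with
$\xi\in\theta_j^\perp$. For small $\xi$ we have the exact formulas
\begin{equation}\label{eq:chart}
\Phi(e)=\frac{\Phi_j+\Phi_j'(\xi)}{\sqrt{1+\|\xi\|^2}},\qquad
\psi(e)=\frac{h_j(\xi)+\sqrt{1+\|\xi\|^2}-1}{\sqrt{1+\|\xi\|^2}} .
\end{equation}
Since $h_j$ is positively homogeneous, $\psi\ge0$ forces $h_j\ge0$. The
quadratic bound follows near $e_j^*$. It extends by compactness, because the
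closure of $\cE_j$ contains no other atom.

(d) Take $C_0=U^*+1-\inf\ell$. The number $\sqrt{t_m}$ lies between $\|u_m\|$
and $|a_m|$, so $\|\omega_m-\sqrt{t_m}\,e_m\|\le|\|u_m\|-|a_m||$. By (c) and
\eqref{eq:split}, $\sum_mt_m\|e_m-e^*_{\vs(m)}\|^2\le C\Delta$. These facts
give the second bound. As $\Phi$ is Lipschitz, Cauchy--Schwarz gives
$\|F-A_\vs t\|^2\le C\Delta$. Finally, $\|F-z^*\|^2\le C\Delta$ by
\eqref{eq:D}.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:generic}}

\begin{proof}
We count dimensions, in the spirit of generic nondegeneracy results such as
\citet{dl}. We use the following standard facts \citep{bcr}. Sets defined by
first-order formulas over the real field are semialgebraic and are finite
unions of $C^1$ manifolds. Their dimension does not increase under
semialgebraic maps. It is at most the dimension of a projection plus the
largest dimension of a fiber.

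For $1\le q\le n$, let $\mathcal N_q$ be the set of all $\nu\in\R^n$ for which
$\psi\ge0$ and the vectors $\Phi(e)$ with $\psi(e)=0$ span a space of dimension
$q$. This set is semialgebraic. If $\nu$ lies on a $C^1$ manifold inside
$\mathcal N_q$ and $\psi(e)=0$, then $\langle\cdot,\Phi(e)\rangle$ attains its
maximum over the manifold at $\nu$. So $\Phi(e)$ is normal to the manifold, and
$\dim\mathcal N_q\le n-q$.

Consider the pairs $(\nu,z)$ with $\nu\in\mathcal N_q$ and $z$ in the span of
$q-1$ of these vectors. They form a semialgebraic set. By
Lemma~\ref{le:geom}(a), each fiber over $\nu$ is a finite union of subspaces of
dimension at most $q-1$. The set therefore has dimension at most $n-1$, and its
image under $(\nu,z)\mapsto z+\lambda\nu$ is null. For the squared loss,
$y=z^*+\lambda\nu$. Thus every exceptional $y$ lies in one of these $n$ null
sets.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

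Put $\tilde\omega_m=\sqrt\beta\,\omega_m$, which has strength $s_m=\beta t_m$.
By \eqref{eq:split}, $\PP_\beta$ is the normalization of
\begin{equation}\label{eq:Q}
Q_\beta(dw):=\beta^{d/2}e^{-\beta\Delta}\,dw
=e^{-\beta D(F(w))}\prod_m\mu(d\tilde\omega_m).
\end{equation}
Since $e^{-\Delta}\le e^{C_0}e^{-\|w\|^2/2}$, for every $\delta>0$ we have
\begin{equation}\label{eq:tail}
Q_\beta(\Delta\ge\delta)\le e^{C_0}(2\pi\beta)^{d/2}e^{-(\beta-1)\delta}.
\end{equation}
We first analyze one neuron, then integrate out $q$ neurons that form a basis,
and finally integrate over the rest.

Let $\mu_j$ be the restriction of $\mu$ to directions in $\cE_j$. Let $g_j(s)$
be the density of the strength $s$ under $\mu_j$. Let $Y_j(s)$ have the
conditional law of $\sqrt s\,(\Phi(e)-\Phi_j)$ given $s$.

\begin{lemma}[One neuron]\label{le:one}
The function $g_j$ is continuous on $(0,\infty)$ and integrable near $0$. As
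$s\to\infty$, $g_j(s)\sim c_js^{-(1+r_j)/2}$ and $Y_j(s)\to Y_j$ in
distribution. Every moment of $\|Y_j(s)\|$ is bounded uniformly in $s>0$.
\end{lemma}

\begin{proof}
The density of $\mu$ is at most $e^{s}e^{-\|\omega\|^2/2}$, which gives
integrability near $0$. With $\varrho=\|u\|$ and $de$ the surface measure,
$du\,da=\varrho^{p-2}d\varrho\,ds\,de$. So $(s,e)$ has density
$\kappa(s)e^{-s\psi(e)}$, where
\[
\kappa(s)=\int_0^\infty\varrho^{p-2}e^{-(\varrho-s/\varrho)^2/2}d\varrho
=s^{(p-1)/2}e^sK_{(p-1)/2}(s)\sim\sqrt{\pi/2}\;s^{(p-2)/2}.
\]
Here we substituted $\varrho=\sqrt s\,e^{x/2}$ and used the Bessel formulas
$K_\alpha(s)=\frac12\int_\R e^{\alpha x-s\cosh x}dx
\sim\sqrt{\pi/(2s)}\,e^{-s}$. Thus $g_j=\kappa L_j$ with
$L_j(s)=\int_{\cE_j}e^{-s\psi}de$.

Directions outside a small neighborhood of $e_j^*$ contribute $O(e^{-cs})$ to
$L_j$. Inside it use \eqref{eq:chart}, where
$de=(1+\|\xi\|^2)^{-p/2}d\xi$. On a cone from Appendix~\ref{ap:defs},
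substitute
\[
\xi=s^{-1}\sum_{i\in N}\alpha_iv_i+s^{-1/2}\zeta,\qquad
\zeta=\sum_{i\notin N}\alpha_iv_i .
\]
The Jacobian is $|\det(v_1,\dots,v_{p-1})|\,s^{-(p-1+|N|)/2}$. For fixed
$\alpha$,
\[
s\psi(e)\to\sum_{i\in N}\alpha_ih_j(v_i)+\tfrac12\|\zeta\|^2,\qquad
\sqrt s\,(\Phi(e)-\Phi_j)\to\Phi_j'(\zeta).
\]
The generators are linearly independent, so
$s\psi\ge c(\sum_{i\in N}\alpha_i+\sum_{i\notin N}\alpha_i^2)$ throughout the
neighborhood. Dominated convergence now gives, for bounded continuous
$\varphi$,
\[
s^{(p-1+r_j)/2}\int_{\cE_j}\varphi\big(\sqrt s(\Phi(e)-\Phi_j)\big)
e^{-s\psi}de\longrightarrow\int\varphi(\Phi_j'(\zeta))\,\mathsf m_j(d\zeta),
\]
since cones with $|N|>r_j$ contribute nothing. This proves both limits.

By Lemma~\ref{le:geom}(c), $\|Y_j(s)\|^2\le Cs\psi(e)$. Moreover
$\E[e^{s\psi/2}\mid s]=L_j(s/2)/L_j(s)$. This ratio is continuous on
$[0,\infty)$ and converges at infinity, so it is bounded. The moment bounds
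follow.
\end{proof}

For a basis $B$, a function $\chi\in C_c((0,\infty)^B)$, and $z\in\R^n$, define
\[
I_\beta^B(z,\chi)=\beta^{R(B)/2}\int\chi(t)\,
\exp\Big(-\beta D\big(z+\textstyle\sum_{j\in B}t_j\Phi(e_j)\big)\Big)
\displaystyle\prod_{j\in B}\mu_j(d\tilde\omega_j).
\]
Here $\beta t_j$ and $e_j$ are the strength and direction of $\tilde\omega_j$.
The vector $z$ will be the output of the other neurons.

\begin{lemma}[Integrating out a basis]\label{le:basis}
Let all test functions be continuous and supported in one compact subset of
$(0,\infty)^B$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $|I^B_\beta(z,\chi)|\le C\|\chi\|_\infty$ for all $z\in\R^n$ and
$\beta\ge1$.
\item Suppose $v_\beta\to v$ in $V$, $\eta_\beta\to\eta$ in $\R^n$, and
$\chi_\beta\to\chi$ uniformly. Let $\tau$ solve $A_B\tau=z^*-v$. Then
\[
I^B_\beta(v_\beta+\beta^{-1/2}\eta_\beta,\chi_\beta)\to
\frac{\chi(\tau)}{d_B}\,
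\E\,G\Big(\eta+\sum_{j\in B}\sqrt{\tau_j}\,Y_j\Big)
\prod_{j\in B}c_j\tau_j^{-(1+r_j)/2},
\]
with independent $Y_j$. The limit is zero if $\tau\notin(0,\infty)^B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_\beta(t)=\sum_{j\in B}\sqrt{t_j}\,Y_j(\beta t_j)$, with independent
summands. Conditioning on the strengths gives
\[
I_\beta^B(z,\chi)=\beta^{q/2}\int\chi(t)
\prod_{j\in B}\big[\beta^{(1+r_j)/2}g_j(\beta t_j)\big]\;
\E\,e^{-\beta D(z+A_Bt+\beta^{-1/2}Z_\beta(t))}\,dt .
\]
By Lemma~\ref{le:one}, the brackets are bounded on the compact set and converge
uniformly to $c_jt_j^{-(1+r_j)/2}$. The moments of $Z_\beta(t)$ are bounded
there as well. By \eqref{eq:D},
$e^{-\beta D(z^*+x/\sqrt\beta)}\le C(1+\|x\|)^{-q-1}$. Using
$1+\|x\|\le(1+\|x+Z\|)(1+\|Z\|)$, we bound the expectation by
\begin{equation}\label{eq:dom}
C\big(1+\sqrt\beta\,\|z+A_Bt-z^*\|\big)^{-q-1}.
\end{equation}
Projecting $z$ orthogonally onto $V$ only increases this bound. As
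$A_B:\R^B\to V$ is invertible, the integral of \eqref{eq:dom} is at most
$C\beta^{-q/2}$. This proves (a).

For (b), let $A_B\tau_\beta=z^*-v_\beta$ and substitute
$t=\tau_\beta+x/\sqrt\beta$. By \eqref{eq:dom}, the new integrand is dominated
by $C(1+\|x\|)^{-q-1}$. If $\tau\notin(0,\infty)^B$, it eventually vanishes for
each $x$. Otherwise $Z_\beta(t)\to\sum_j\sqrt{\tau_j}\,Y_j$ in distribution.
Also $\beta D(z^*+x'/\sqrt\beta)\to\frac12x'^\top Hx'$ locally uniformly in
$x'\in\R^n$. Dominated convergence and the change of variables
$x\mapsto A_Bx$ give the claim.
\end{proof}

\begin{proof}[Proof of parts (i) and (ii)]
\emph{Localization.} Fix $\vs$. By Lemma~\ref{le:geom}(d), compactness, and
\eqref{eq:tail}, the weights with assignment $\vs$ and with $t$ outside a given
neighborhood of $\cP_\vs$ have exponentially small $Q_\beta$-mass. This also
disposes of assignments with $\cP_\vs=\emptyset$.

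Call $S\subseteq[M]$ a \emph{pivot set} if $\vs$ maps it bijectively onto a
basis. For $t\in\cP_\vs$, the vector of group totals is a convex combination of
vertices of $\cP$, so its support contains a basis. Hence the relatively open
sets $O_S=\{t\in[0,\infty)^M:t_m>0\text{ for }m\in S\}$, with $S$ a pivot set,
cover the compact set $\cP_\vs$. Choose nonnegative $\chi_S\in C_c(O_S)$ whose
sum is at most one everywhere and equals one near $\cP_\vs$. Choose $L$ so that
all their supports lie in $[0,L)^M$.

Let $\varphi(t)$ be bounded and continuous, and let $B=\vs(S)$. By
\eqref{eq:Q},
\begin{multline}\label{eq:master}
\beta^{R/2}\Lambda_\beta^{q-M}\int_{\{\text{assignment }\vs\}}
\varphi\chi_S\,dQ_\beta\\
=\beta^{(R-R(B))/2}\int
I_\beta^B\big(v+\beta^{-1/2}\eta,\ (\varphi\chi_S)(\cdot,t_{S^c})\big)
\prod_{m\notin S}\frac{\mu_{\vs(m)}(d\tilde\omega_m)}{\Lambda_\beta},
\end{multline}
where
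\begin{equation}\label{eq:rest}
v=\sum_{m\notin S}t_m\Phi_{\vs(m)}\in V,\qquad
\eta=\sum_{m\notin S}\eta_m,\qquad
\eta_m=\sqrt\beta\,t_m\big(\Phi(e_m)-\Phi_{\vs(m)}\big).
\end{equation}
Under $\mu_j$ and given $t_m$, the vector $\eta_m$ has the law of
$\sqrt{t_m}\,Y_j(\beta t_m)$. Let $\mu_{j,\beta}$ be the image under
$(t_m,\eta_m)$ of $\mu_j/\Lambda_\beta$ restricted to $t_m\le L$.

By Lemma~\ref{le:basis}, the integrand on the right of \eqref{eq:master} is
uniformly bounded. It also converges along every convergent sequence of
arguments $(t_m,\eta_m)_{m\notin S}$. By the extended continuous mapping
theorem, we may pass to the limit once we know the weak limits of the finite
measures $\mu_{j,\beta}$.

\emph{The case $r=0$.} If $r_j>0$, the mass of $\mu_{j,\beta}$ tends to zero by
Lemma~\ref{le:one}. If $r_j=0$, the density $\sqrt\beta\,g_j(\beta t)$ of its
first coordinate converges pointwise to $c_jt^{-1/2}$, and its mass converges
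to $2c_j\sqrt L$. By Scheff\'e's lemma and Lemma~\ref{le:one},
$\mu_{j,\beta}$ converges weakly to $c_jt^{-1/2}dt$ on $[0,L]$, with second
coordinate distributed as $\sqrt t\,Y_j$.

Thus \eqref{eq:master} tends to zero unless $R(B)=R$ and $r_{\vs(m)}=0$ for all
$m\notin S$. Since $R(B)\ge R$, these conditions together are equivalent to
$\sum_mr_{\vs(m)}=R$. When they hold, Lemma~\ref{le:basis}(b) identifies the
limit as the integral of $\varphi\chi_S$ against \eqref{eq:limit}, and
Lemma~\ref{le:basis}(a) shows that it is finite. Summing over $S$ and $\vs$
proves weak convergence to \eqref{eq:limit}.

To see that the limit is nonzero, place $q$ neurons on a preferred basis and
the rest on an atom of order zero. All sufficiently small positive values of
the latter strengths extend to a point of $\cP_\vs$. On $O_S$ the limit is
absolutely continuous in $t_{S^c}$, so all strengths are positive almost
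surely. Neurons outside $S$ have order zero, so an atom of positive order has
at most one copy.

\emph{The case $r=1$.} Lemma~\ref{le:one} gives, for $x\in[0,1]$ and $a>0$,
\[
\frac{\mu_j(s\le a\beta^x)}{\log\beta}\longrightarrow
c_j\,x\,\one\{r_j=1\}.
\]
Together with the moment bound, this shows that $\mu_{j,\beta}$ converges to
the point mass of weight $c_j\one\{r_j=1\}$ at $(0,0)$. If we append the
coordinate $\log(1/t)/\log\beta=1-\log s/\log\beta$, that coordinate becomes
uniform on $[0,1]$. We may insert a bounded continuous function of the appended
coordinates into \eqref{eq:master}.

The limit sits at the point with $t_S=T^B$ and $t_{S^c}=0$. This point belongs
to $\cP_\vs$ and to no other $O_{S'}$, so $\chi_S=1$ there. Its mass is
\[
\one\{R(B)=R\}\;p_B\prod_{m\notin S}c_{\vs(m)}\one\{r_{\vs(m)}=1\},
\]
and the appended coordinates are independent and uniform. Summing over $\vs$
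and $S$ proves (ii).

In both cases, $\varphi=1$ gives \eqref{eq:evidence}. Then \eqref{eq:tail}
shows that $\Delta\to0$ in probability, and Lemma~\ref{le:geom}(d) gives the
first assertion of the theorem.
\end{proof}

\begin{proof}[Proof of part (iii)]
Let $q\le M\le\beta^{1/2-\epsilon}$. All constants in this proof are
independent of $M$. By Lemma~\ref{le:one}, $\mu$ has finite mass $|\mu|$ and
$\bar\mu(s>x)\le Cx^{-1/2}$. Integrating this tail bound and using the moment
bound gives, under $\bar\mu$ and for large $\beta$,
\begin{equation}\label{eq:small}
\E[t_m\wedge1]\le C\beta^{-1/2},\qquad
\E[\|\eta_m\|\wedge1]\le C\,\E[\sqrt{t_m}\wedge1]\le C\beta^{-1/2}\log\beta .
\end{equation}
Put $\bar Q=|\mu|^{q-M}Q_\beta$, so that
$\bar Q\le|\mu|^q\bar\mu^{\otimes M}$.

\emph{Some basis has a large neuron on each atom.} The continuous function
$\max_B\min_{j\in B}T_j$ is positive on $\cP$. By compactness and
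Lemma~\ref{le:geom}(d), there are $\delta\in(0,1)$ and $\delta_0>0$ such that
it is at least $\delta_0$ at the group totals of any $w$ with $\Delta<\delta$.
By \eqref{eq:tail},
$\bar Q(\Delta\ge\delta)\le e^{-\delta\beta+O(M\log\beta)}=o(\beta^{-R/2})$.

For independent $X_m\in[0,\delta_1]$, Chernoff's bound states that
$\PP(\sum X_m\ge x)\le(e\sum\E X_m/x)^{x/\delta_1}$. For $\delta_1\le1$, this
and \eqref{eq:small} give
\[
\bar\mu^{\otimes M}\Big(\sum_mt_m\one\{t_m\le\delta_1\}\ge\delta_0\Big)
\le(C\beta^{-\epsilon})^{\delta_0/\delta_1}.
\]
Fix $\delta_1$ so small that this is $o(\beta^{-R/2})$ and that $\delta_1$ is
below every positive entry of every vertex. Outside a set of $\bar Q$-mass
$o(\beta^{-R/2})$, there are then a basis $B$ and an injection
$\iota:B\to[M]$ with $\vs(\iota(j))=j$ and
$t_{\iota(j)}\in[\delta_1,C_0]$ for all $j\in B$.

Choose $\chi\in C_c((0,\infty)^B)$ with $0\le\chi\le1$ and $\chi=1$ on
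$[\delta_1,C_0]^B$. Write $t_\iota=(t_{\iota(j)})_{j\in B}$ and
\[
Q_{B,\iota}=\chi(t_\iota)\,\one\{\vs\circ\iota=\mathrm{id}\}\,\bar Q .
\]
Outside the exceptional set, $\bar Q\le\sum_{B,\iota}Q_{B,\iota}$.

\emph{The other neurons decouple.} Under $\beta^{R(B)/2}Q_{B,\iota}$, the
rescaled neurons outside $S=\iota(B)$ have density
$I^B_\beta(v+\beta^{-1/2}\eta,\chi)$ with respect to $\bar\mu^{\otimes(M-q)}$,
with $v,\eta$ as in \eqref{eq:rest}. By \eqref{eq:small}, both
$\sum_{m\notin S}t_m$ and $\eta$ tend to zero in probability under this product
measure. By Lemma~\ref{le:basis}, the density is bounded and tends to $p_B$ in
probability, hence in $L^1$. If $\chi$ is multiplied by a continuous function
that vanishes at $T^B$, the limit is zero.

For small fixed $\delta_2>0$, consider the events
\[
\mathcal G_{B,\iota}=\Big\{\vs\circ\iota=\mathrm{id},\
\|t_\iota-T^B\|<\delta_2,\ \textstyle\sum_{m\notin\iota(B)}t_m<\delta_2\Big\}.
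\]
On $\mathcal G_{B,\iota}$ the carriers are $\iota(B)$ and $Q_{B,\iota}=\bar Q$.
In particular, these events are disjoint. We have shown that
$Q_{B,\iota}(\mathcal G_{B,\iota}^c)=o(\beta^{-R(B)/2})$. It follows that the
spare marginal of $\beta^{R(B)/2}\bar Q$ restricted to $\mathcal G_{B,\iota}$
is within $o(1)$ of $p_B\bar\mu^{\otimes(M-q)}$ in total variation.

By exchangeability, these errors do not depend on $\iota$. Every basis has
$N_M=M!/(M-q)!$ injections. So the complement of the union of the
$\mathcal G_{B,\iota}$ with $B$ preferred has $\bar Q$-mass
$o(N_M\beta^{-R/2})$, while each of these events has mass
$(p_B+o(1))\beta^{-R/2}$. Since $\delta_2$ is arbitrarily small, normalizing
proves (iii) and \eqref{eq:evidence}. As before, \eqref{eq:tail} and
Lemma~\ref{le:geom}(d) give the first assertion of the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{co:dir}}

\begin{proof}
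Let $\vs$ have positive limit probability. Put $K=\vs([M])$ and
$K_0=\{j\in K:r_j=0\}$. Atoms in $K\setminus K_0$ have one copy, and $R(K)=R$.
For $j\in K_0$, the vector $Y_j$ is centered Gaussian, so
$\sum_{m\in G_j}\sqrt{t_m}\,Y^{(m)}$ has the law of $\sqrt{T_j}\,Y_j$. Hence
$W_\vs(t)=W_K(T)$. The substitution $t_m=T_j\rho_m$ gives
\[
\prod_{m\in G_j}t_m^{-1/2}dt_m=
\frac{\pi^{k_j/2}}{\Gamma(k_j/2)}\,T_j^{k_j/2-1}\,dT_j\;\Dir(d\rho^{(j)}).
\]
The constraint involves only $T$, so the first claim follows. With
$c_*=\frac12(2\pi)^{p/2}\sqrt\pi$, the law of $(\vs,T)$ is proportional to
\begin{equation}\label{eq:joint}
\prod_{j\in K_0}\frac{\sqrt\pi\,(c_*\sqrt{T_j})^{k_j-1}}{\Gamma(k_j/2)}\;
\mathsf n_K(dT),\qquad
\mathsf n_K(dT)=W_K(T)\prod_{j\in K}c_jT_j^{-(1+r_j)/2}\,
\delta(A_KT-z^*)\,dT .
\end{equation}
If $J=q$, then $\cP$ is one point with full support. So $K=[J]$, and
$\sum_{j\in K_0}k_j$ is fixed. This gives the second claim.
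\end{proof}

\subsection{Proof of Corollary~\ref{co:cube}}

\begin{proof}
The sets $K$ that occur in \eqref{eq:joint} contain a basis and satisfy
$R(K)=R$. The measure $\mathsf n_K$ does not depend on $M$, and it is finite by
Theorem~\ref{th:main}(i) at width $|K|$. Its support is the whole face
$\cP_K=\{T\in\cP:\operatorname{supp}T\subseteq K\}\subseteq\cP^*$. Indeed, a
vertex of this face can be perturbed within the face to make all entries in $K$
positive, so the face has full dimension in $\{A_KT=z^*\}$. The faces whose
$K$ contains all free atoms cover $\cP^*$, and these $K$ occur for $M>J$. The
same perturbation shows that $\Theta^*:=\max_{\cP^*}\Theta>0$.

There are $M!/\prod_jk_j!$ assignments with group sizes $k$. Stirling's formula
gives
\[
k!\,\Gamma(k/2)=2^{-k/2}\,((k-1)!)^{3/2}\,e^{O(\log(k+1))}\qquad(k\ge1).
\]
Put $M'=M-|K|=\sum_{j\in K_0}(k_j-1)$. By \eqref{eq:joint}, up to a factor
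depending only on $M$, the density of $(k,T)$ with respect to $\mathsf n_K$ is
\[
e^{O(\log M)}\Big[M'!\prod_{j\in K_0}\frac{T_j^{(k_j-1)/3}}{(k_j-1)!}\Big]^{3/2}
=e^{O(\log M)}\,\Theta(T)^{3M'/2}\,\mathrm{Mult}_T(k)^{3/2},
\]
uniformly in $k$ and $T$. Here $\mathrm{Mult}_T(k)$ is the multinomial
probability of the counts $(k_j-1)_{j\in K_0}$ in $M'$ trials with cell
probabilities $T_j^{1/3}/\Theta(T)$.

The largest multinomial probability is at least $(M+1)^{-J}$. Integrating near
a maximizer therefore shows that the total mass is at least
$e^{-O(\log M)}(\Theta^*-\epsilon)^{3M/2}$ for each small $\epsilon>0$. Since
$\mathrm{Mult}^{3/2}\le\mathrm{Mult}$, the event
$\{\Theta\le\Theta^*-2\epsilon\}$ has mass at most
$e^{O(\log M)}(\Theta^*-2\epsilon)^{3M/2}$. This proves the first claim. By
Hoeffding's inequality, a fixed deviation of $k_j/M$ from
$T_j^{1/3}/\Theta(T)$ has mass at most
$e^{O(\log M)}(\Theta^*)^{3M/2}e^{-cM}$. Taking $\epsilon$ small proves the
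second.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:tube}}

\begin{proof}
Zero neurons can be assigned to any atom. By Lemma~\ref{le:geom}(b), $\cM$ is
therefore the union of the sets $\cM_\vs$ over surjections onto
$\operatorname{supp}T$. Each $\cM_\vs$ is congruent to a product of positive
orthants of spheres of radii $\sqrt{2T_j}$ in $\R^{k_j}$. It has dimension
$k=M-M^*$ and volume
\[
\prod_{j\in\operatorname{supp}T}(2T_j)^{(k_j-1)/2}\,
\frac{2^{1-k_j}\pi^{k_j/2}}{\Gamma(k_j/2)}
\ \propto\ \prod_{j\in\operatorname{supp}T}\frac{T_j^{k_j/2}}{\Gamma(k_j/2)} .
\]
Distinct pieces meet only where a neuron vanishes, which is a null set for the
Hausdorff measure $\mathcal H^k$. As in \citet{kobialka}, the squared
coordinates of a uniform point on the unit sphere are $\Dir$. It remains to
show that the tube law converges to normalized $\mathcal H^k$.

We use Theorem~3.2.39 of \citet{federer}. If $S\subset\R^d$ is closed and is a
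Lipschitz image of a bounded subset of $\R^k$, then the volume of its
$\varepsilon$-neighborhood $S^\varepsilon$, divided by the volume of an
$\varepsilon$-ball in $\R^{d-k}$, tends to $\mathcal H^k(S)$. This applies to
every compact subset of $\cM$. For closed $Z\subseteq\R^d$ and
$\varepsilon\le\delta$, we have
$Z\cap\cM^\varepsilon\subseteq(\cM\cap Z^\delta)^\varepsilon$. Letting
$\varepsilon\downarrow0$ and then $\delta\downarrow0$ gives
\[
\limsup_{\varepsilon\downarrow0}
\frac{\operatorname{vol}(Z\cap\cM^\varepsilon)}
{\operatorname{vol}(\cM^\varepsilon)}
\le\frac{\mathcal H^k(Z\cap\cM)}{\mathcal H^k(\cM)} .
\]
By the portmanteau theorem, the uniform laws on the tubes converge. The
posterior density is continuous, and it is a positive constant on $\cM$, so it
does not change the limit. The same argument applies to each $\cM_\vs$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:deep}}

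\begin{proof}
Condition on the weights outside $\Omega$. This fixes the inputs $\tilde x_i$
to the layer. Write $\Omega=(\Omega_{\rm in},\Omega_{\rm out})$, so that
$z_i=\Omega_{\rm in}\tilde x_i$. Inner products of the $z_i$, and hence the
angles, are $\mathcal F$-measurable. Almost surely $z_i=0$ only if
$\tilde x_i=0$, and we discard these indices. Split $\mathcal A$ into the
events $\mathcal A_\sigma=\{\sigma_iz_i>0\text{ entrywise for all }i\}$, where
$\sigma_i=\pm1$.

On $\mathcal A_\sigma$, the $k$ neurons send
$\one\{\sigma_i=1\}\,\Omega_{\rm out}^\top\Omega_{\rm in}\tilde x_i$ to the
next layer. This is a function of $\Omega^\top\Omega$, and so is the prior
density of $\Omega$. Lebesgue measure is invariant under
$\Omega\mapsto O\Omega$ for orthogonal $O$, and the orbits are the level sets
of $\Omega^\top\Omega$. Given $\mathcal F$ and $\mathcal A_\sigma$, we may thus
write $\Omega=O\Omega_0$. Here $\Omega_0$ is any point of the orbit in
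$\mathcal A_\sigma$, and $O$ has Haar measure conditioned on
\[
E=\{Ov_i>0\text{ entrywise for all }i\},\qquad
v_i=\sigma_iz_i(\Omega_0)/\|z_i(\Omega_0)\| .
\]
The set $E$ is open and contains the identity. Let
$E_0=\{Ov_{i_0}>0\}\supseteq E$. Under Haar measure conditioned on $E_0$, the
vector $Ov_{i_0}$ is uniform on the positive orthant of the sphere, so $\rho$
is exactly Dirichlet. The total variation distance between conditioning on $E$
and on $E_0$ is $\PP(E^c\mid E_0)$.

Up to a null set, $E_0\setminus E$ is contained in the event that some row of
$O$ has inner products of opposite signs with $v_{i_0}$ and some $v_i$. This
event is invariant under sign changes of the rows, so it is independent of
$E_0$. Each row is uniform on the sphere. It separates $v_i$ from $v_{i_0}$
with probability $\vartheta_i/\pi$, since both vectors are positive and their
angle is $\vartheta_i$. A union bound gives
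$\PP(E^c\mid E_0)\le\frac k\pi\sum_i\vartheta_i$. Averaging over $\sigma$
preserves this bound.
\end{proof}

\subsection{Details for Section~\ref{se:example}}\label{ap:example}

Take $z^*=(1,0,\dots,0)=\Phi(b_0,1)$ and
$\nu=y-z^*=(1,-\epsilon,\dots,-\epsilon)$. The function
$f(u)=\langle\nu,\phi(Xu)\rangle$ equals
$u_0-\frac\epsilon2\sum_{i=1}^r|u_i|$ if $x_0^\top u\ge0$, and it is
nonpositive otherwise. Also $f(u)\ge-\epsilon\sqrt r\,\|u\|>-\|u\|$ for
$u\ne0$. Hence \eqref{eq:dual} holds and $(b_0,1)$ is the only atom. It has
$h(\xi)=\frac\epsilon2\sum_{i=1}^r|\xi_i|$ and order $r$.
Assumption~\ref{as:nd} holds with $J=q=1$.

These properties are stable. At width $n$, minimizers of $U$ are locally
bounded in $(X,y)$, their limits are minimizers, and their output is unique. So
$z^*$ and $\nu$ are continuous in $(X,y)$. After a small perturbation,
$z^*\ne0$ and every atom is close to $(b_0,1)$. On $\{x_0^\top u>0\}$ the
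function $f$ is concave and positively homogeneous, hence superadditive. The
argument of Lemma~\ref{le:geom}(a) then leaves exactly one atom $(\theta,1)$.

Suppose $x_i^\top\theta\ne0$ for some $i\ge1$. Choose $\xi$ close to $b_i$ and
orthogonal to $\theta$ and to all $x_k$ with $k\notin\{0,i\}$. Then
$h(-\xi)=-h(\xi)$ and $|h(\xi)|$ is close to $\epsilon/2$, which contradicts
$h\ge0$. So $x_1,\dots,x_r$ are orthogonal to $\theta$. On their orthogonal
complement in $\theta^\perp$, the function $h$ is linear and hence zero, and
$h$ is invariant under translation by that subspace. By continuity, $h$ is
positive on $\operatorname{span}(x_1,\dots,x_r)\setminus\{0\}$. The order is
therefore still $r$, and each phase of Theorem~\ref{th:main} occurs on an open
set of datasets.

\end{document}
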